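# Polynomial-time Reinforcement Learning in near-continuous time for high-dimensional non-linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Croissant, Abeille and Bouchard studied the control of an unknown non-linear system observed at the ticks of a Poisson clock of frequency $\varepsilon^{-1}$. Their algorithm solves Hamilton–Jacobi–Bellman equations on $\mathbb R^d$ and optimises over a confidence set, and its regret bound contains a term linear in the horizon $T$. We show that the whole problem, planning included, can be solved in polynomial time when the action enters through a constant matrix and has a strongly convex cost. The drift may be any stable non-linear map, the state reward need not be concave, and both the drift and the matrix are unknown. Below a threshold on $\varepsilon$ that does not depend on the dimension, our algorithm has expected regret $\tilde{\mathcal O}(\sqrt T)$ against the optimal control, with no linear term. Its work per interaction is independent of $\varepsilon$ and is a polynomial of universal degree in $T$ and the dimensions. The main ingredient is an average-reward planner whose number of model evaluations does not depend on the dimension at all. We also show that the rate $\sqrt T$ is optimal, and that exponential work is necessary when the noise follows the fluid scaling instead of the diffusive one.

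## 1 Introduction

An agent that controls an unknown system must learn the dynamics and compute good actions from what it has learned. In the Linear Quadratic (LQ) problem both tasks are tractable, and regret $\tilde{\mathcal O}(\sqrt T)$ is attainable in polynomial time [16, 20]. For non-linear systems, regret bounds usually take the second task for granted, although it is a non-convex problem over functions on $\mathbb R^d$. We ask whether non-linear systems can be learned and controlled in polynomial time too.

**Near-continuous time.** Croissant, Abeille and Bouchard [8] model high-frequency systems by small jumps occurring at rate $\varepsilon^{-1}$. Under a contraction assumption they obtain regret $\tilde{\mathcal O}(\varepsilon^{\gamma/2}T+\sqrt T)$ for every $\gamma<1$. They plan in the diffusive limit [1], which makes the cost of planning independent of $\varepsilon$ but creates the linear term. An efficient optimistic step and numerical schemes in dimension $d>1$ are left open.

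**Learning non-linear systems.** Kakade et al. [14] obtain $\sqrt T$ regret with an oracle for optimistic planning. Muehlebach, He and Jordan [17] obtain it under persistent excitation. Boffi, Tu and Slotine [5] give efficient algorithms, but compete with a prescribed controller. Blanchet, Hao and Xu [4] prove episodic bounds uniform in the frequency, under approximation conditions on fitted critics. None of these works computes near-optimal actions for a general non-linear model in time polynomial in $d$.

**Planning in high dimension.** Grid methods have cost exponential in $d$ [7]. The Monte Carlo method of [3] is polynomial for discounted problems with finitely many actions, with a degree that depends on the discount and on the number of actions. Multilevel Picard schemes solve semilinear equations on a fixed horizon [12], but they suffer from the curse of dimensionality on a control problem with Euclidean geometry [13]. Closest in spirit to our planner is that of Grill et al. [10], which recursively exploits a second-order error in entropy-regularised discounted problems with finitely many actions.

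In this work we give an algorithm with $\tilde{\mathcal O}(\sqrt T)$ regret and polynomial running time. It needs no planning oracle, no parametrisation of the value function, and no excitation condition on the state features. To our knowledge it is the first such guarantee for a general class of stable non-linear drifts and non-concave rewards in arbitrary dimension.

The planner is a nested policy iteration. Policy iteration converges superlinearly [19], so about $\log\log(1/\eta)$ levels give accuracy $\eta$. Each level must estimate a gradient in $\mathbb R^d$. Estimating it from rewards costs a factor $d$ per level, while differentiating along trajectories destroys the superlinear convergence. We show that the *linear span* of a few pathwise gradients of a crude policy nearly contains the optimal gradient, even though their mean is biased. Rewards are then used only to locate the gradient within that span.

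## 2 Setting

**State dynamics.** Let $(N_t)$ be a Poisson process of intensity $\varepsilon^{-1}$. At its $n$-th tick the agent observes $X_n\in\mathbb R^d$, plays $a_n\in\mathbb A\subset\mathbb R^m$ and earns $\varepsilon r(X_n,a_n)$. Starting from $X_0=x_0$,
$$X_{n+1}=X_n+\varepsilon\mu(X_n,a_n)+\sqrt\varepsilon\,\xi_{n+1},\qquad \mu(x,a)=f(x)+Ga,\qquad r(x,a)=q(x)-\ell(a).\tag{1}$$
The $\xi_n$ are independent standard Gaussian vectors, independent of the clock. A known invertible noise matrix, as in [8], reduces to (1) by a linear change of variables. A *control* chooses $a_n$ as a measurable function of the states seen so far and of a random seed independent of the noise. The seed may include the clock.

**Reinforcement learning problem.** Let $\rho^*$ be the supremum over controls of $\liminf_{T\to\infty}T^{-1}\mathbb E\sum_{n=1}^{N_T}\varepsilon r(X_n,a_n)$. The agent knows $r$ and $\varepsilon$, and knows that $(f,G)=(f_{\theta^*},G_{\theta^*})$ for some $\theta^*\in\Theta$.

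**Definition 2.1.** The regret at time $T$ is $\mathcal R_T=T\rho^*-\sum_{n=1}^{N_T}\varepsilon r(X_n,a_n)$.

### 2.1 Working Assumptions

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Fix $L\ge1$.

**Assumption 1.** The maps $f$ and $q$ are $\mathcal C^1$, and $\|\nabla f\|,\|G\|,|q|,|\nabla q|\le L$. The set $\mathbb A$ is convex and compact, contains $0$, and lies in the centred ball of radius $L$. The cost $\ell$ is continuous and $L^{-1}$-strongly convex, with $|\ell|\le L$.

**Assumption 2.** For all $n$ and all $x_1,\dots,x_n$,
$$\big\|(I+\varepsilon\nabla f(x_n))\cdots(I+\varepsilon\nabla f(x_1))\big\|\le Le^{-n\varepsilon/L}.$$

The Lyapunov condition of [8] implies Assumption 2: apply it successively to an infinitesimal displacement at $x_1,\dots,x_n$.

**Assumption 3.** The set $\Theta\subset\mathbb R^D$ is convex and compact, and lies in the centred ball of radius $R\ge1$. The map $\theta\mapsto(f_\theta,G_\theta)$ is affine on $\mathbb R^D$, with
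$$|f_\theta(x)-f_{\theta'}(x)|\le R(1+|x|)|\theta-\theta'|,\qquad\|G_\theta-G_{\theta'}\|\le R|\theta-\theta'|.$$
Every $\theta\in\Theta$ satisfies Assumptions 1 and 2, and $|f_\theta(0)|,|x_0|\le L\sqrt d$. The agent can sample from a law $\nu$ on $\mathbb A$ whose covariance is at least $\lambda I$, with $\lambda>0$.

An example is the recurrent network $f(x)=-x+M\tanh(x)$, with unknown matrices satisfying $\|M\|\le1/2$ and $\|G\|\le1$. If $\mathbb A$ is the unit ball, one can take $\lambda=1/m$.

**Model of computation.** We use exact real arithmetic. One *operation* is any of the following:

- an evaluation of $f$, $q$, $\nabla q$, $\ell$, or of $A(v):=\arg\max_{a\in\mathbb A}\{\langle v,a\rangle-\ell(a)\}$;
- a product of a vector by $G$, $G^\top$ or $\nabla f(x)^\top$;
- a sum, scalar multiple or inner product of vectors, or a Gaussian draw.

For $\ell(a)=|a|^2/2$, the map $A$ is the projection on $\mathbb A$. In general it is $L$-Lipschitz. The learner may perform these operations for any parameter $\theta$ of its choice, sample from $\nu$, and project on $\Theta$.

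Throughout, $C$ and $c$ are positive constants that **depend only on $L$**. We assume $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/L$ also depends only on $L$.

## 3 Main results

> **Algorithm 1: the learner.** Pick $\theta_0\in\Theta$. For $k=0,1,\dots$, set $T_k=2^k$ and $\gamma_k=1\wedge\sqrt{D/(\lambda T_k)}$. Run an episode of $\lceil T_k/\varepsilon\rceil$ interactions, cut into blocks of $\lceil T_k^{-1/2}/\varepsilon\rceil$ interactions.
> 1. At the start of each block, run the planner of Theorem 3.2 for the model $\theta_k$, at the current state, with accuracy $T_k^{-1/4}$. Call its output $\hat p$.
> 2. At each interaction, play a fresh draw from $\nu$ with probability $\gamma_k$. Otherwise play $A(G_{\theta_k}^\top\hat p)$.
> 3. At the end of the episode, let $\theta_{k+1}$ minimise (2) over $\Theta$, up to an additive error of $1$.

**Learning.** The criterion, summed over the episode, is the convex quadratic function
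$$\mathcal L(\theta)=\sum_n\varepsilon^{-1}|X_{n+1}-X_n-\varepsilon\mu_\theta(X_n,a_n)|^2.\tag{2}$$

**Planning.** The Bellman equation of the jump process is
$$\varepsilon\rho^*+W(x)=\max_{a\in\mathbb A}\{\varepsilon r(x,a)+U(x+\varepsilon\mu(x,a))\},\qquad U(z):=\mathbb E\,W(z+\sqrt\varepsilon\xi).\tag{3}$$
Put $Z(x,p)=x+\varepsilon\mu(x,A(G^\top p))$. We will show that the optimal action is $\pi^*(x)=A(G^\top P(x))$, where the *costate* $P(x)$ is the unique solution of $p=\nabla U(Z(x,p))$.

A *planner of accuracy $\eta$* is a randomised procedure $\mathcal P$ such that $\mathbb E|\mathcal P(x)-P(x)|^2\le\eta^2$ for every $x$. Distinct calls use independent randomness. Algorithm 2 turns a planner into a more accurate one.

> **Algorithm 2: $\mathrm{Refine}_s(\mathcal P)$.** Set $M=\lceil s/\varepsilon\rceil$, $B=\lceil s^{3/2}/\varepsilon\rceil$, $H=\log^2(1/s)$ and $\bar n=M+\lceil H/\varepsilon\rceil$.
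>
> *Rollout from $z$.* Simulate (1) from $X_1=z+\sqrt\varepsilon\xi_1$ up to $X_{\bar n}$. Play $0$ while $n<M$. At $n=M,M+B,\dots$, compute $A(G^\top\mathcal P(X_n))$ and hold it for $B$ steps. With $J_1=I$ and $J_{n+1}=(I+\varepsilon\nabla f(X_n))J_n$, return
> $$\Phi=\sum_{n=1}^{\bar n}\varepsilon J_n^\top\nabla q(X_n),\qquad Y=\sum_{n=M}^{\bar n-1}\varepsilon r(X_n,a_n),\qquad S=\frac1{M\sqrt\varepsilon}\sum_{n=1}^M\xi_n.$$
>
> *$\mathrm{Grad}(z)$.* Run $\lceil s^{-2}\rceil$ rollouts, and let $\Pi$ be the orthogonal projection on the span of their vectors $\Phi$. Run $\lceil s^{-5}\rceil$ further rollouts, and let $V$ be the average of their vectors $YS$. Return $\Pi V$.
>
> *Output at $x$.* Start from $p=0$, repeat $p\leftarrow\mathrm{Grad}(Z(x,p))$ a total of $\lceil\log_2(1/s)\rceil$ times, and return $p$.

**Theorem 3.1.** *Under Assumptions 1–3, for all $\varepsilon\le\varepsilon_0$ and $T\ge1$, Algorithm 1 satisfies*
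$$\mathbb E\,\mathcal R_T\le C\log^4(3RdT)\sqrt{DT/\lambda}.$$
*In expectation, it spends at most $C\varepsilon^{-1}T^9$ operations on planning up to time $T$. Everything else takes at most $C\varepsilon^{-1}\mathrm{poly}(d,m,D,R,T)$ operations, for a universal polynomial.*

There are $T/\varepsilon$ interactions on average, so the amortised work per interaction is bounded independently of $\varepsilon$. The benchmark is the exact optimum of the jump process. The theorem rests on the following result.

**Theorem 3.2.** *Under Assumptions 1 and 2, for all $\varepsilon\le\varepsilon_0$ and $\eta\in(0,1]$, there is a planner of accuracy $\eta$ that uses at most $C\varepsilon^{-1}\eta^{-30}$ operations per call, whatever $d$, $m$ and $x$. The policy $x\mapsto A(G^\top\mathcal P(x))$ has average reward at least $\rho^*-C\eta^2$.*

The exponent does not depend on the contraction rate, the noise level or the strength of the control. The next result shows what cannot be improved.

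**Theorem 3.3.** *The following hold with absolute constants.*

*(i) For every small enough $\varepsilon$, there is a class satisfying Assumptions 1–3, with $d=m=D=1$, on which every algorithm has worst-case expected regret at least $c\sqrt T$ for all $T\ge C$.*

*(ii) Consider the known system $X_{n+1}=X_n+\varepsilon(a_n-X_n)+\sigma\sqrt\varepsilon\xi_{n+1}$, with $\sigma\le1/8$, $\mathbb A$ the unit ball and $\ell(a)=|a|^2/4$. Suppose an algorithm accesses $q$ only through evaluations of $(q,\nabla q)$, and makes at most $Q$ of them in expectation by time $T\ge1$. If*
$$Q+T/\varepsilon\le c\exp\big(c\min(d,\sigma^{-2})\big),$$
*then $\mathbb E\mathcal R_T\ge T/2$ for some $q$ with $|q|,|\nabla q|\le C$.*

The fluid scaling mentioned in [8] corresponds to $\sigma=\sqrt\varepsilon$. It therefore requires work exponential in $\min(d,1/\varepsilon)$.

## 4 Ideas of the Proof

We write $\mathbb E_x$ for trajectories with $X_0=x$, and $\mathbb E_x^\alpha$ when the control $\alpha$ must be specified. We write $\mathbb E^z$ for trajectories that begin at $X_1=z+\sqrt\varepsilon\xi_1$. Complete proofs are in the appendices.

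### 4.1 Stability

Call a control *block-stationary* if, for some $B$ with $B\varepsilon\le2$, it draws an action every $B$ steps from a fixed kernel at the current state, and holds it in between.

**Proposition 4.1.** *Let $F$ be measurable with at most linear growth.*

*(i) (Smoothing.) Suppose $a_n=\pi_n(X_n)$ where, given the seed, each $\pi_n$ is $K$-Lipschitz. For $1\le k\le n$ and $t=k\varepsilon$,*
$$\limsup_{z'\to z}\frac{|\mathbb E^{z'}F(X_n)-\mathbb E^zF(X_n)|}{|z'-z|}\le\big(t^{-1/2}+L(1+K)t^{1/2}\big)\big(\mathbb E^z|F(X_n)|^2\big)^{1/2}.$$

*(ii) (Coverage.) For any controls $\alpha,\alpha'$ and any $n$ with $n\varepsilon\ge2+L\log(1+|x-x'|)$,*
$$\mathbb E_{x'}^{\alpha'}|F(X_n)|\le C\big(\mathbb E_x^\alpha|F(X_n)|^2\big)^{1/2}.$$

*(iii) (Mixing.) For a block-stationary control and a $1$-Lipschitz $g$, one has $\mathbb E_xg(X_n)=\phi_1(x)+\phi_2(x)$ with $\|\phi_1\|_\infty+\mathrm{Lip}(\phi_2)\le Ce^{-n\varepsilon/C}$.*

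### 4.2 Learning

By coverage, the states visited by the learner are informative about those visited by any other control. This replaces the eluder dimension of [8]; see [21] for the role of coverage in online learning.

Fix an episode $k$ and put $\iota=\log(3RdT_k)$. Let $\mathcal B$ be the centred ball of radius $d^2T_k$. Let $b=\lceil(2+L\log(1+2d^2T_k))/\varepsilon\rceil$, so that $b\varepsilon\le C\iota$. With expectations under the true dynamics, define
$$u_\theta(x)=\min_{a\in\mathbb A}|\mu_\theta(x,a)-\mu(x,a)|,\qquad\omega_\theta=\sup_{x\in\mathcal B,\ \alpha}\mathbb E_x^\alpha[1\wedge u_\theta(X_b)].$$
The error $u_\theta$ is visible whatever the agent plays. Only the error on $G$ requires exploration.

**Proposition 4.2.** *(i) One has $\mathbb E\|G_{\theta_{k+1}}-G\|^2+\mathbb E\,\omega_{\theta_{k+1}}\le C\iota\gamma_k$.*

*(ii) If $\theta\in\Theta$ and $\omega_\theta\le1/4$, then $\mathbb E_x^\alpha u_\theta(X_b)^2\le C(\iota\omega_\theta+1/T_k)$ for all $x\in\mathcal B$ and all $\alpha$.*

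### 4.3 Planning

Define the Bellman gap by $\varepsilon\Delta(x,a)=\varepsilon\rho^*+W(x)-\varepsilon r(x,a)-U(x+\varepsilon\mu(x,a))$. For every control,
$$\mathbb E\sum_{n=i}^{j-1}\varepsilon\big(\rho^*-r(X_n,a_n)\big)=\mathbb E\big[W(X_j)-W(X_i)\big]+\mathbb E\sum_{n=i}^{j-1}\varepsilon\Delta(X_n,a_n).\tag{4}$$

**Proposition 4.3.** *Equation (3) has a $2L^3$-Lipschitz solution $W$. Any such solution has the following properties.*

*(i) One has $|\nabla U|,\|\nabla^2U\|\le C$. The map $p\mapsto\nabla U(Z(x,p))$ is $\frac12$-Lipschitz. Its fixed point $P$ is $C$-Lipschitz, and $\pi^*=A(G^\top P)$ is the unique maximiser in (3).*

*(ii) One has $\nabla W=\varepsilon\nabla q+(I+\varepsilon\nabla f)^\top P$ and $|W(x)-W(y)|\le C\log(2+|x-y|)$.*

*(iii) One has $0\le\Delta\le C$ and $\Delta(x,A(v))\le C|v-G^\top P(x)|^2$.*

*(iv) Cut $N$ consecutive steps into blocks of length $\lceil h/\varepsilon\rceil$, where $h\le1$. Let $\underline n$ be the first step of the block containing $n$. For every control,*
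$$\sum_n\varepsilon\,\mathbb E|P(X_n)-P(X_{\underline n})|^2\le Ch(1+N\varepsilon).$$

By (iv), the planner can be called at a frequency independent of $\varepsilon$. The next result is used both to initialise the planner and to bound the regret.

**Proposition 4.4.** *Let $(f,G,q)$ and $(\hat f,\hat G,\hat q)$ satisfy Assumptions 1 and 2 with the same $\ell$ and $\mathbb A$. Put $\delta(x)=|\hat q-q|(x)+\max_a|\hat\mu-\mu|(x,a)$. For every $H\ge2$, there is a control for the first system such that, for all $x$,*
$$|\hat P(x)-P(x)|\le C\|\hat G-G\|+Ce^{-H/C}+\sum_{i\ge0}w_i\big(\mathbb E_x\delta(X_i)^2\big)^{1/2}.$$
*The weights $w_i\ge0$ depend only on $(\varepsilon,H,L)$, and $\sum_i w_i\le CH$.*

Taking $\delta=0$ and $H\to\infty$ shows that $P$ does not depend on the choice of $W$. The central step is the following.

**Proposition 4.5.** *There is $\bar s\in(0,1)$, depending only on $L$, such that the following holds for $s\le\bar s$. If $\mathcal P$ has accuracy $s^{3/4}$ and costs at most $\kappa/\varepsilon$ operations, with $\kappa\ge1$, then $\mathrm{Refine}_s(\mathcal P)$ has accuracy $s^{39/40}$ and costs at most $s^{-6.6}\kappa/\varepsilon$.*

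Two errors are quadratic in the accuracy of $\mathcal P$. The first is the loss of reward, which makes $YS$ a nearly unbiased estimate of $\nabla U$. The second is the optimal policy's probability of producing a path to which the rollouts give less than half the right density. This second fact places $\nabla U$ near the span of the vectors $\Phi$.

### 4.4 Regret Decomposition

By (4), the regret is a sum of gaps, up to a boundary term. Let $\hat P$ and $\hat G$ belong to the current estimated model. At a step without exploration, Proposition 4.3(iii) gives
$$\Delta(X_n,a_n)\le C\Big(|\hat p-\hat P(X_{\underline n})|^2+|P(X_{\underline n})-P(X_n)|^2+|(\hat P-P)(X_{\underline n})|^2+\|\hat G-G\|^2\Big).\tag{5}$$
The first term is the planning error, the second comes from holding actions, and the last two are estimation errors. Each has average $\tilde{\mathcal O}(\gamma_k)$ over episode $k$, which matches the cost of exploration.

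## 5 Conclusion

In near-continuous time, contraction and diffusive noise make a large class of non-linear systems learnable with $\tilde{\mathcal O}(\sqrt T)$ regret in polynomial time. Two limitations remain.

**Constants.** This is a complexity result. The exponent $30$ is not optimised, and the constant $C$ grows extremely fast with $L$. Theorem 3.3(ii) shows that an exponential dependence on the inverse noise level is unavoidable, but ours is much worse.

**Scope.** The setting of [8] allows a general dependence on the action and general model classes, and its bound holds with high probability. We need the structure (1), a strongly convex cost and an affine parametrisation, and we bound the expected regret. We do not know whether a universal exponent is possible for state-dependent $G$ or for finite action sets.

# Appendices

## A Preliminaries

Appendices B, C and D treat stability, learning and planning. Appendix E proves Theorem 3.1, and Appendix F proves Theorem 3.3. We write $\|V\|_p=(\mathbb E|V|^p)^{1/p}$.

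**Lemma A.1.** *Let $x_{n+1}=x_n+\varepsilon f(x_n)+\varepsilon v_n+\sqrt\varepsilon\xi_{n+1}$, and let $x'$ satisfy the same recursion with inputs $v'$. Then*
$$|x_n-x_n'|\le Le^{-n\varepsilon/L}|x_0-x_0'|+L\sum_{i<n}\varepsilon e^{-(n-1-i)\varepsilon/L}|v_i-v_i'|.$$
*Consequently:*

*(a) two trajectories with the same noise and arbitrary actions satisfy $|X_n-X_n'|\le Le^{-n\varepsilon/L}|X_0-X_0'|+C$;*

*(b) under the zero control, $X_n$ is a $C$-Lipschitz function of $(\xi_1,\dots,\xi_n)$;*

*(c) under any control, $\|X_n\|_4\le C(|x_0|+|f(0)|+\sqrt d)$.*

*Proof.* Write $f(x_i)-f(x_i')=F_i(x_i-x_i')$, where $F_i$ is an average of Jacobians. By multilinearity, products of the matrices $I+\varepsilon F_i$ obey Assumption 2. Unrolling the recursion gives the inequality, and hence (a).

For (b), treat a change of noise as the input $(\xi_{i+1}'-\xi_{i+1})/\sqrt\varepsilon$ and apply Cauchy–Schwarz.

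For (c), compare with $O_{n+1}=(1-\varepsilon)O_n+\sqrt\varepsilon\xi_{n+1}$, $O_0=0$. This process is centred Gaussian with covariance at most $I$, and it corresponds to the input $-O_n-f(O_n)$. ∎

**Lemma A.2.** *Let $X$ be the trajectory of a control over finitely many steps. Let $\tilde X$ be generated by the same control rule from the same start, with $\xi_{n+1}$ replaced by $\xi_{n+1}+\sqrt\varepsilon v_n$. Suppose that $v_n$ is a function of seeds and of $\xi_1,\dots,\xi_n$, and that $\sum_n\varepsilon|v_n|^2\le K$. Then, for every path functional $F$ with $\|F(X)\|_2<\infty$,*
$$\mathbb E|F(\tilde X)|\le e^{K/2}\|F(X)\|_2,\qquad|\mathbb EF(\tilde X)-\mathbb EF(X)|\le\sqrt{e^K-1}\,\|F(X)\|_2.$$

*Proof.* Let $\mathcal E=\exp(-\sum\sqrt\varepsilon\langle v_n,\xi_{n+1}\rangle-\frac12\sum\varepsilon|v_n|^2)$. Under $\mathbb Q=\mathcal E\cdot\mathbb P$, the path $\tilde X$ has the law that $X$ has under $\mathbb P$. Moreover $\mathbb E_{\mathbb Q}\mathcal E^{-2}=\mathbb E\,\mathcal E^{-1}\le e^K$. Apply Cauchy–Schwarz to $\mathbb E_{\mathbb Q}[|F|\mathcal E^{-1}]$ and to $\mathbb E_{\mathbb Q}[F(\mathcal E^{-1}-1)]$. ∎

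## B State Process Stability

We prove Proposition 4.1 by coupling through a change of measure, as in [2]. Part (iii) is a Harris-type argument, in the spirit of [11].

**(i)** Let $X'$ be the trajectory begun from $z'$, and set $\tilde X_i=X_i'+(1-i/k)_+(z-z')$. This is a trajectory begun from $z$ and perturbed as in Lemma A.2, with
$$|v_i|\le\big(t^{-1}+L(1+K)\big)|z-z'|\quad\text{for }0\le i<k,$$
and $v_i=0$ afterwards. Since $\tilde X_n=X_n'$, the second bound of Lemma A.2 gives the claim as $z'\to z$.

**(ii)** Drive $X$ (from $x$, under $\alpha$) and $X'$ (from $x'$, under $\alpha'$) by the same noise. Let $k=\lceil1/\varepsilon\rceil$ and $j=n-k$. By Lemma A.1(a), $|X_j-X_j'|\le C$. Let $\tilde X=X$ up to step $j$, and then set
$$\tilde X_{j+i}=X_{j+i}'+(1-i/k)(X_j-X_j'),\qquad 0\le i\le k.\tag{6}$$
Actions are bounded and $f$ is Lipschitz. Hence $\tilde X$ is a trajectory of $\alpha$ perturbed by $|v|\le C$ during $k$ steps. Since $\tilde X_n=X_n'$, the first bound of Lemma A.2 concludes.

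**(iii)** Choose a multiple $k$ of $B$ with $k\varepsilon-L\log(2L)\in[1,3]$, and let $\mathcal K$ be the $k$-step transition kernel. By Lemma A.1(a), there is a constant $R_0\ge1$ such that common noise gives $|X_k-X_k'|\le\frac12|x-x'|+R_0$.

If $|x-x'|\le4R_0$, the construction (6) with $j=0$ gives $\mathcal K(x',E)\le C\mathcal K(x,E)^{1/2}$ for all Borel sets $E$. The total variation distance between $\mathcal K(x,\cdot)$ and $\mathcal K(x',\cdot)$ is therefore at most $1-c_0$, for some $c_0\in(0,1)$ depending only on $L$.

Set $\beta=c_0/(2R_0)$ and
$$[\phi]=\sup_{x,x'}\frac{|\phi(x)-\phi(x')|}{1+\beta|x-x'|}.$$
If $[\phi]\le1$, then $\phi_2(x)=\inf_y\{\phi(y)+\beta|x-y|\}$ is $\beta$-Lipschitz, and $\phi_1=\phi-\phi_2$ takes values in $[0,1]$. We use total variation for $\phi_1$ and common noise for $\phi_2$. With $\varrho=|x-x'|$, this gives
$$|\mathcal K\phi(x)-\mathcal K\phi(x')|\le\begin{cases}1-c_0/2+\beta\varrho/2,&\varrho\le4R_0,\\ 1+3\beta\varrho/4,&\varrho>4R_0.\end{cases}$$
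Hence $[\mathcal K\phi]\le(1-c)[\phi]$.

For $j<k$, Lemma A.1(a) gives $[x\mapsto\mathbb E_xg(X_j)]\le C$. Writing $n=ik+j$ and using the Markov property at multiples of $k$, we get $[x\mapsto\mathbb E_xg(X_n)]\le Ce^{-n\varepsilon/C}$. The decomposition above finishes the proof. ∎

## C Estimation Error

We prove Proposition 4.2. Write $T=T_k$, $\gamma=\gamma_k$ and $\hat\theta=\theta_{k+1}$. Sums run over episode $k$. Since $\lambda\le L^2$, we have $1\wedge\sqrt{D/T}\le C\gamma$. By Lemma A.1(c), every control started at $x_0$ satisfies
$$\mathbb P(X_n\notin\mathcal B)\le Cd^{-3}T^{-2}.\tag{7}$$

**Discretisation.** Let $\mathcal N\subset\Theta$ be a net of mesh $(R^3d^2T^2)^{-1}$ with $\log|\mathcal N|\le CD\iota$. Let $\bar\theta\in\mathcal N$ be nearest to $\hat\theta$. By Assumption 3 and Lemma A.1(c), $\theta\mapsto\omega_\theta$ is $CRd^2T$-Lipschitz. Hence
$$\|G_{\hat\theta}-G_{\bar\theta}\|+|\omega_{\hat\theta}-\omega_{\bar\theta}|\le C/T,$$
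and it suffices to prove (i) for $\bar\theta$.

We use two elementary facts. First, by Jensen's inequality,
$$\mathbb Ee^{V_\theta}\le1\ \text{ for all }\theta\in\mathcal N\quad\Longrightarrow\quad\mathbb EV_{\bar\theta}\le CD\iota.\tag{8}$$
Second, if $\zeta\in[0,1]$ then $\mathbb Ee^{-\zeta}\le e^{-\mathbb E\zeta/2}$, and the same holds conditionally.

**Step 1: fit error.** Put $\delta_n(\theta)=(\mu_\theta-\mu)(X_n,a_n)=\Psi_n(\theta-\theta^*)$, where $\|\Psi_n\|\le CR(1+|X_n|)$. Let $\mathcal E(\theta)=\sum\varepsilon|\delta_n(\theta)|^2$. Then
$$\mathcal G(\theta):=\mathcal L(\theta^*)-\mathcal L(\theta)=2\sum\sqrt\varepsilon\langle\delta_n(\theta),\xi_{n+1}\rangle-\mathcal E(\theta).$$
We have $\mathcal G(\hat\theta)\ge-1$ and
$$\mathbb E\sup_\Theta|\nabla\mathcal G|\le2\Big\|\sum\sqrt\varepsilon\,\Psi_n^\top\xi_{n+1}\Big\|_2+4R\sum\varepsilon\,\mathbb E\|\Psi_n\|^2\le CR^3dT.$$
Thus $\mathbb E\mathcal G(\bar\theta)\ge-C$. For fixed $\theta$, the variable $\exp(\mathcal G/4+\mathcal E/8)$ is a Gaussian likelihood ratio and has mean one. By (8),
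$$\mathbb E\,\mathcal E(\bar\theta)\le CD\iota.\tag{9}$$

**Step 2: the matrix $G$.** Fix $\theta$, and put $\Gamma=G_\theta-G$ and $K=2L^2$. Then $|\Gamma a|\le K$ on $\mathbb A$, so $\lambda\|\Gamma\|^2\le K^2$. For every vector $y$,
$$\int\big(|y+\Gamma a|^2\wedge9K^2\big)\,\nu(da)\ge\lambda\|\Gamma\|^2.$$
Indeed, if $|y|\le2K$ the truncation is inactive, and the integral is at least the variance of $\Gamma a$. Otherwise the integrand is at least $K^2$.

Given the past and $X_n$, the variable $\zeta_n=1\wedge|\delta_n(\theta)|^2$ therefore has mean at least $2c\gamma\lambda\|\Gamma\|^2$. Apply (8) to $V_\theta=\sum(c\gamma\lambda\|\Gamma\|^2-\zeta_n)$, multiply by $\varepsilon$ and use (9). This gives
$$T\gamma\lambda\,\mathbb E\|G_{\bar\theta}-G\|^2\le CD\iota.$$
If $\gamma<1$ then $D/(T\gamma\lambda)=\gamma$, as required. If $\gamma=1$ the claim is trivial.

**Step 3: the error $\omega$.** If the episode has fewer than $2b$ steps, then $T\le C\iota$ and the claim follows from $\omega_\theta\le1$. Otherwise discard its first $b$ steps. For the remaining steps, put
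$$\zeta_n'=(1\wedge u_\theta(X_n))^2\vee\mathbf 1\{X_{n-b}\notin\mathcal B\}.$$
By Proposition 4.1(ii), the mean of $\zeta_n'$ given the past at step $n-b$ is at least $2c\omega_\theta^2$. Along each residue class modulo $b$, the variable $\exp\sum(c\omega_\theta^2-\zeta_n')$ thus has mean at most one.

By Hölder's inequality over the $b$ classes, (8) applies to $V_\theta=b^{-1}\sum_n(c\omega_\theta^2-\zeta_n')$. Multiply by $b\varepsilon\le C\iota$, and use $\zeta_n'\le|\delta_n|^2+\mathbf 1\{X_{n-b}\notin\mathcal B\}$ together with (7) and (9). We obtain $T\,\mathbb E\omega_{\bar\theta}^2\le CD\iota^2$, which completes (i).

**Proof of (ii).** The function $u=u_\theta$ is $2L$-Lipschitz. By Lemma A.1(a, b), $u(X_b)$ lies within $C$ of a $C$-Lipschitz function of the noise. Gaussian concentration [6, Thm. 5.6] gives a number $\mathsf m$ such that
$$\mathbb P(|u(X_b)-\mathsf m|>C+t)\le2e^{-t^2/C}\qquad(t\ge0).$$
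Since $\mathbb P(u(X_b)\ge1)\le\omega_\theta\le1/4$, we must have $\mathsf m\le C$. Take $y=C\sqrt\iota$ with $C$ large enough. Then
$$\mathbb Eu(X_b)^2\le y^2\,\mathbb E[1\wedge u(X_b)]+\mathbb E[u(X_b)^2\mathbf 1\{u(X_b)>y\}]\le C\iota\omega_\theta+C/T.\qquad∎$$

## D Planning

### D.1 Proof of Proposition 4.3

**Existence.** We use the vanishing discount argument, as in [1, 8]. The optimal value $V_\beta$ with discount $\beta<1$ solves the discounted Bellman equation, and $(1-\beta)V_\beta$ is bounded. A controller started at $x'$ can recover the noise and copy the actions of one started at $x$. By Lemma A.1, $V_\beta$ is therefore Lipschitz with constant $L^2\sum_n\varepsilon e^{-n\varepsilon/L}\le2L^3$.

By Arzelà–Ascoli, $V_\beta-V_\beta(0)$ converges locally uniformly along a sequence $\beta\to1$. The limit solves (3) with some constant in place of $\rho^*$. Identity (4), applied conditionally on the clock, and Lemma A.1(c) identify this constant as $\rho^*$.

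**(i) and the gradient formula.** Clearly $|\nabla U|\le2L^3$. Gaussian integration by parts gives $\Lambda:=\sup\|\nabla^2U\|\le2L^3/\sqrt\varepsilon$. The map $Z(x,\cdot)$ is $\varepsilon L^3$-Lipschitz, and we choose $\varepsilon_0$ so that
$$\varepsilon L^3\Lambda\le2L^6\sqrt\varepsilon\le\tfrac12.\tag{10}$$
The fixed point $P$ then exists, is unique, and is $4\Lambda$-Lipschitz.

Any maximiser $a$ in (3) satisfies the first-order condition $a=A(G^\top\nabla U(x+\varepsilon\mu(x,a)))$, so it equals $\pi^*(x)$. Danskin's theorem gives $W\in\mathcal C^1$ and the formula in (ii). We write this formula as $\nabla W=P+\varepsilon g$, where $|g|\le C$.

It remains to remove the dependence of $\Lambda$ on $\varepsilon$. Under $\pi^*$ we have $P(X_i)=\mathbb E[\nabla W(X_{i+1})\mid X_i]$, hence
$$\nabla U(z)=\mathbb E^z\Big[\sum_{i=1}^n\varepsilon g(X_i)+P(X_n)\Big].$$
The policy $\pi^*$ is $4L^2\Lambda$-Lipschitz. Apply Proposition 4.1(i) to each term, with $k$ equal to its time index. For $t=n\varepsilon\le1$ this yields
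$$\Lambda\le C_1\big(t^{-1/2}+\Lambda t^{1/2}\big),$$
where $C_1\ge1$ depends only on $L$. If $\varepsilon_0\le1/(8C_1^2)$, we can choose $t\in[1/(8C_1^2),1/(4C_1^2)]$. Since $\Lambda$ is finite, it follows that $\Lambda\le C$.

**End of (ii).** Apply (4) under $\pi^*$ from $x$ and from $y$. Proposition 4.1(iii) gives
$$|W(x)-W(y)|\le Cn\varepsilon+Ce^{-n\varepsilon/C}(1+|x-y|).$$
Take $n\varepsilon$ of order $C\log(2+|x-y|)$.

**(iii)** Let $v^*=G^\top P(x)$, $a^*=A(v^*)$ and $z^*=Z(x,P(x))$. Then
$$\Delta(x,a)=\ell(a)-\ell(a^*)-\varepsilon^{-1}\big[U(z^*+\varepsilon G(a-a^*))-U(z^*)\big],$$
which lies in $[0,C]$. For $a=A(v)$, optimality gives $\ell(a)-\ell(a^*)\le\langle v,a-a^*\rangle$. A Taylor expansion then gives
$$\Delta(x,a)\le\langle v-v^*,a-a^*\rangle+C|a-a^*|^2\le C|v-v^*|^2.$$

**(iv)** The argument is a discrete form of $L^2$ time regularity for backward equations [22]. Let $\mathcal F_n$ be the past up to and including $a_n$. Under any control, (i) and (ii) give
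$$\mathbb E[\nabla W(X_{n+1})\mid\mathcal F_n]=\nabla U(X_n+\varepsilon\mu(X_n,a_n))=P(X_n)+O(\varepsilon)=\nabla W(X_n)+O(\varepsilon),\tag{11}$$
where each $O(\varepsilon)$ has norm at most $C\varepsilon$.

Thus $p_n=P(X_n)$ satisfies $p_{n+1}=p_n+\varepsilon\beta_n+\zeta_{n+1}$, where $\beta_n$ is $\mathcal F_n$-measurable, $|\beta_n|\le C$, and $\zeta$ is a martingale difference sequence. Since $p_n$ is bounded,
$$\mathbb E|\zeta_{n+1}|^2\le\mathbb E|p_{n+1}|^2-\mathbb E|p_n|^2+C\varepsilon.$$
Summing gives $\sum\mathbb E|\zeta_n|^2\le C(1+N\varepsilon)$.

Each $\zeta_i$ appears in at most $h/\varepsilon$ of the differences $p_n-p_{\underline n}$, and the drift part of each difference is at most $Ch$. By orthogonality, the sum in (iv) is at most $2h\sum\mathbb E|\zeta_n|^2+Ch^2N\varepsilon$. ∎

### D.2 Proof of Proposition 4.4

Let $\mathcal T$ and $\hat{\mathcal T}$ denote the maxima in (3) for the two systems, viewed as operators acting on $U$. Then $\hat{\mathcal T}\hat U=\mathcal T\hat U+\varepsilon g$, for a function $g$ with $|g|\le C\delta$.

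For $\beta\in[0,1]$, the function $U_\beta=U+\beta(\hat U-U)$ has Hessian bounded by $C$ and satisfies (10). As in D.1, the maximiser $\pi_\beta$ in $\mathcal TU_\beta$ is unique and $C$-Lipschitz. By Danskin's theorem,
$$(\mathcal T\hat U-\mathcal TU)(x)=\int_0^1(\hat U-U)\big(x+\varepsilon\mu(x,\pi_\beta(x))\big)\,d\beta.$$

Consider the control that plays $\pi_\beta(X_n)$ with a fresh uniform $\beta$ at each step. Under it, $V=\hat W-W$ satisfies $V(x)=\text{const}+\varepsilon g(x)+\mathbb E_xV(X_1)$. With $n=\lceil H/\varepsilon\rceil$, iteration gives
$$(\hat U-U)(z)=\text{const}+\mathbb E^z\Big[\sum_{i=1}^n\varepsilon g(X_i)+V(X_{n+1})\Big].$$

Let $j=\lceil1/\varepsilon\rceil$. We bound the gradient of the $i$-th summand by Proposition 4.1(i), with $k=i\wedge j$. By Proposition 4.1(iii), the last term equals $\mathbb E^z(\phi_1+\phi_2)(X_j)$, where $\|\phi_1\|_\infty+\mathrm{Lip}(\phi_2)\le Ce^{-H/C}$. For $\phi_1$ we use Proposition 4.1(i) again. For $\phi_2$ we note that, given the noise and the seed, $z\mapsto X_j$ is Lipschitz with constant $(1+C\varepsilon)^j\le C$. Altogether,
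$$|\nabla(\hat U-U)(z)|\le C\sum_{i=1}^n\varepsilon\big(1+(i\varepsilon)^{-1/2}\big)\big(\mathbb E^z\delta(X_i)^2\big)^{1/2}+Ce^{-H/C}.$$

Finally, let $z^*=Z(x,P(x))$. We have
$$|\hat Z(x,\hat P(x))-z^*|\le\varepsilon\delta(x)+\varepsilon L^3|\hat P-P|(x)+C\varepsilon\|\hat G-G\|.$$
The two fixed-point equations and (10) then give
$$|\hat P-P|(x)\le2|\nabla(\hat U-U)(z^*)|+C\delta(x)+C\|\hat G-G\|.$$
This proves the claim, for the control that plays $\pi^*$ once and the mixture afterwards. ∎

### D.3 Proof of Proposition 4.5

Take $\bar s\le1/e$, so that $H\ge1$. Put $\tau=M\varepsilon$. Then $\tau\ge s$, $(M-1)\varepsilon\le s$, and $S\sim\mathcal N(0,I/\tau)$. Also $e^{-H/C}=O(s^2)$, with a constant depending only on $L$.

From step $M$ onwards the rollout is block-stationary. Let $\hat p_n$ be the output of $\mathcal P$ in use at step $n$. By the accuracy of $\mathcal P$ and Proposition 4.3(iv),
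$$\sum_{n=M}^{\bar n-1}\varepsilon\,\mathbb E\big[|\hat p_n-P(X_n)|^2\mid X_M=x\big]\le CHs^{3/2}\qquad\text{for all }x.\tag{12}$$

**Lemma D.1.** *One has $|\mathbb E[YS]-\nabla U(z)|\le CHs$.*

*Proof.* By (4),
$$\mathbb E[Y\mid\xi_1,\dots,\xi_M]=\text{const}+W(X_M)-\phi(X_M)-\Gamma(X_M).$$
Here $\phi(x)=\mathbb E[W(X_{\bar n})\mid X_M=x]$, and $\Gamma(x)$ is the conditional expectation of $\sum_{n=M}^{\bar n-1}\varepsilon\Delta(X_n,a_n)$. The constant does not contribute, because $\mathbb ES=0$.

For a bounded scalar variable $F$, testing against unit vectors gives $|\mathbb E[FS]|\le\|F\|_\infty/\sqrt s$. By (12) and Proposition 4.3(iii), $0\le\Gamma\le CHs^{3/2}$. So $\Gamma$ contributes at most $CHs$.

Decompose $\phi=\phi_1+\phi_2$ by Proposition 4.1(iii). The part $\phi_1$ contributes at most $Ce^{-H/C}/\sqrt s$. The state $X_M$ is $L\sqrt\varepsilon$-Lipschitz in each $\xi_i$. By Gaussian integration by parts, $\phi_2$ therefore contributes at most $Ce^{-H/C}$.

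For the main term, integration by parts gives a discrete Bismut–Elworthy–Li formula [9]:
$$\mathbb E[W(X_M)S]=\frac1M\sum_{i=1}^M\mathbb E\Big[\Big(\frac{\partial X_M}{\partial X_i}\Big)^{\!\top}\nabla W(X_M)\Big].$$
Each Jacobian is within $(1+\varepsilon L)^{M-1}-1\le Cs$ of the identity. By (11), $\mathbb E\nabla W(X_M)$ is within $C(M-1)\varepsilon\le Cs$ of $\mathbb E\nabla W(X_1)=\nabla U(z)$. ∎

**Lemma D.2.** *One has $\|(I-\Pi)\nabla U(z)\|_2\le CHs$.*

*Proof.* Let $\mathbb Q$ be the law of $(X_1,\dots,X_{\bar n})$ in a rollout, and let $\mathbb P^*$ be its law under $\pi^*$. Both have positive densities, and we put $w=d\mathbb P^*/d\mathbb Q$.

The vector $\Phi$ is a function of the states alone, and $|\Phi|\le C$ by Assumption 2. Iterating Proposition 4.3(ii) gives
$$\nabla U(z)=\mathbb E_{\mathbb P^*}\big[\Phi+J_{\bar n+1}^\top P(X_{\bar n})\big].$$
The second term inside the expectation has norm at most $Ce^{-H/L}$.

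By the Gaussian chain rule conditionally on the seed, convexity of relative entropy, and (12),
$$\mathrm{KL}(\mathbb Q\,\|\,\mathbb P^*)\le\tfrac12\sum_{n=1}^{\bar n-1}\varepsilon\,\mathbb E|G(a_n-\pi^*(X_n))|^2\le C(s+Hs^{3/2}).$$
On $\{w>2\}$ we have $w\le12(\sqrt w-1)^2$. Since relative entropy dominates $\mathbb E_{\mathbb Q}(\sqrt w-1)^2$, it follows that $\mathbb P^*(w>2)\le CHs$. Hence
$$\big|\mathbb E_{\mathbb Q}[w\mathbf 1_{\{w\le2\}}\Phi]-\nabla U(z)\big|\le CHs.$$

Now consider the empirical mean of $w\mathbf 1_{\{w\le2\}}\Phi$ over the first $\lceil s^{-2}\rceil$ rollouts. Its summands are independent and bounded by $C$, so it is within $Cs$ of its expectation in $L^2$. It is a linear combination of the vectors $\Phi$, so it lies in the range of $\Pi$. ∎

The last step is Maurey's empirical method [18]. The algorithm never needs to know the weights $w$. Random search along surrogate gradients was proposed as a heuristic in [15].

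**Accuracy.** Write
$$\Pi V-\nabla U=\Pi(V-\mathbb EV)+\Pi(\mathbb EV-\nabla U)-(I-\Pi)\nabla U.$$
The projection $\Pi$ is independent of the rollouts forming $V$ and has rank at most $\lceil s^{-2}\rceil$. Also $|Y|\le CH$. The first term thus has mean square at most $CH^2\lceil s^{-2}\rceil/(\tau s^{-5})\le CH^2s^2$. With the two lemmas,
$$\|\mathrm{Grad}(z)-\nabla U(z)\|_2\le CHs\qquad\text{for every }z.$$
By Proposition 4.3(i), the iterates in Algorithm 2 satisfy $\|p_{j+1}-P(x)\|_2\le\frac12\|p_j-P(x)\|_2+CHs$. The output therefore has accuracy $Cs\log^2(1/s)$. This is at most $s^{39/40}$ if $\bar s$ is small.

**Cost.** There are at most $Cs^{-5}\log(1/s)$ rollouts. Each makes at most $CHs^{-3/2}$ calls to $\mathcal P$ and $CH/\varepsilon$ other operations, with $\Phi$ computed by backward recursion. Each projection takes $Cs^{-4}$ operations by Gram–Schmidt. The total is at most $Cs^{-6.5}\log^3(1/s)\,\kappa/\varepsilon$, which is at most $s^{-6.6}\kappa/\varepsilon$ if $\bar s$ is small. ∎

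### D.4 Proof of Theorem 3.2

Decrease $\bar s$ so that $s^{39/40}\le s^{3/4}/2$ for $s\le\bar s$. We may assume that $s_0:=\eta^{40/39}\le\bar s$. Define $s_{i+1}=s_i^{10/13}$, so that $s_{i+1}^{39/40}=s_i^{3/4}$. Let $j$ be the last index with $s_j\le\bar s$. Then $s_j>\bar s^{13/10}$.

**Initialisation.** For $\beta\in[0,1]$, let $P_\beta$ be the costate of the problem with reward $\beta q-\ell$. Then $P_0=0$. Proposition 4.4, with $H$ of order $C\log(2/|\beta-\beta'|)$, gives
$$\|P_\beta-P_{\beta'}\|_\infty\le C_2|\beta-\beta'|^{1/2},$$
where $C_2$ depends only on $L$. Let $k=\lceil4C_2^2s_j^{-3/2}\rceil$, which is at most $C$.

A planner of accuracy $s_j^{3/4}/2$ for $\beta=(i-1)/k$ has accuracy $s_j^{3/4}$ for $\beta=i/k$. Applying $\mathrm{Refine}_{s_j}$ with the reward of the latter problem gives accuracy $s_j^{39/40}\le s_j^{3/4}/2$. Start from the planner that returns $0$, and repeat this for $i=1,\dots,k$. The result has accuracy $s_j^{39/40}$ for the original problem, and costs at most $C/\varepsilon$.

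**Refinement.** Apply $\mathrm{Refine}_{s_i}$ for $i=j-1,\dots,0$. The final accuracy is $s_0^{39/40}=\eta$. Since $\sum_{i\ge0}(10/13)^i=13/3$, the cost is at most
$$\frac C\varepsilon\prod_{i<j}s_i^{-6.6}\le\frac C\varepsilon\,s_0^{-28.6}\le\frac C\varepsilon\,\eta^{-30}.$$
The bound on the average reward follows from (4) and Proposition 4.3(iii). ∎

## E Regret Analysis

**Error on the costate.** We study episode $k+1$, with the notation of Section 4.2 for episode $k$. Let $\hat\theta=\theta_{k+1}$, and let $\hat P$ and $\hat G$ be its costate and matrix. Fix a step $n$ of this episode that comes at least $b$ steps after its start.

Let $\tilde X$ follow the learner up to $X_n$, and afterwards follow the control of Proposition 4.4 for the pair $(\theta^*,\hat\theta)$. For $i\ge0$, the parameter $\hat\theta$ is known at step $n+i-b$, and we condition on that step.

- On $\{\tilde X_{n+i-b}\in\mathcal B\}$, we apply Proposition 4.2(ii).
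- On the complement, we use $u_{\hat\theta}(x)\le C(\sqrt d+|x|)$, Lemma A.1(c), (7) and Cauchy–Schwarz.

This gives
$$\mathbb E\big[u_{\hat\theta}(\tilde X_{n+i})^2\mathbf 1\{\omega_{\hat\theta}\le1/4\}\big]\le C\iota\,\mathbb E\omega_{\hat\theta}+C/T_k\le C\iota^2\gamma_k.$$

The discrepancy in Proposition 4.4 satisfies $\delta\le u_{\hat\theta}+2L\|\hat G-G\|$. On $\{\omega_{\hat\theta}\le1/4\}$, apply that proposition with $H=C\iota$, and square it using Cauchy–Schwarz. On the complement, $|\hat P-P|^2\le C\le4C\omega_{\hat\theta}$. With Proposition 4.2(i), we obtain
$$\mathbb E|(\hat P-P)(X_n)|^2\le C\iota^4\gamma_k.\tag{13}$$

**One episode.** We bound the contributions to $\mathbb E\sum\varepsilon\Delta(X_n,a_n)$ in episode $k+1$.

- Blocks that start within the first $b$ steps contribute at most $C\iota$.
- Exploration steps contribute at most $CT_k\gamma_k$.
- For the remaining steps we use (5). Its first two terms contribute at most $C\sqrt{T_k}$, by Theorem 3.2 and Proposition 4.3(iv). Its last two contribute at most $C\iota^4T_k\gamma_k$, by (13) and Proposition 4.2(i).

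The total is at most $C\iota^4\sqrt{DT_k/\lambda}$. Episode $0$ contributes at most $C$.

**Collecting the bounds.** The first $N$ interactions only meet episodes with $T_k\le1+N\varepsilon$. Gaps are non-negative, so we may sum over whole episodes. By Proposition 4.3(ii) and Lemma A.1(c), the boundary term in (4) is at most $C\log(3d)$. Hence
$$\mathbb E\sum_{n=1}^N\varepsilon\big(\rho^*-r(X_n,a_n)\big)\le\psi(N\varepsilon),\qquad\psi(t):=C\log^4\big(3Rd(1+t)\big)\sqrt{D(1+t)/\lambda}.$$
The algorithm does not use the clock, and $\mathbb E[\varepsilon N_T]=T$. Thus $\mathbb E\mathcal R_T\le\mathbb E\psi(\varepsilon N_T)$. Since $\psi(t)\le C\psi(T)(1+t/T)$ for $T\ge1$, the regret bound follows.

**Running time.** Episode $k$ makes at most $CT_k^{3/2}$ calls to the planner, each of cost at most $C\varepsilon^{-1}T_k^{15/2}$. The expected total is at most $C\varepsilon^{-1}\mathbb E(1+\varepsilon N_T)^9\le C\varepsilon^{-1}T^9$.

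The coefficients of (2) are updated with polynomial work per interaction. Let $\beta$ be the trace of its Hessian, so that $\mathbb E\beta\le CR^2d^2T_k$. Projected gradient descent reaches error $1$ in $O(1+\beta R^2)$ iterations. This proves Theorem 3.1. ∎

## F Lower Bounds

### F.1 Proof of Theorem 3.3(i)

As in [20], we use a perturbation that is invisible under the optimal policy. Take $\mathbb A=[-2,2]$, $\ell(a)=a^2/2$, $q=\tanh$, $\mu_0(x,a)=a-x$ and $x_0=0$. Let $\rho_0$, $W$, $U$ and $P$ belong to this system.

By Proposition 4.3(ii), $U'(z)=\mathbb E^z\sum_{n\ge1}\varepsilon(1-\varepsilon)^{n-1}q'(X_n)$ under $\pi^*$. Hence $\pi^*=P\in(0,1]$. By Lemma A.1(c), $P$ is bounded away from zero on bounded sets, uniformly in $\varepsilon$. It is $C$-Lipschitz, and it is smooth by the implicit function theorem. The family
$$\mu_\theta(x,a)=a-x+\theta(a-P(x)),\qquad\theta\in[0,c],$$
therefore satisfies Assumptions 1–3 with absolute constants.

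Put $y_n=a_n-P(X_n)$. Telescoping $W$ under the model $\theta$ gives
$$\mathbb E_\theta\sum_{n=1}^{N_T}\varepsilon r(X_n,a_n)=T\rho_0+\mathbb E_\theta\sum_{n=1}^{N_T}\varepsilon h_n+O(1),$$
where a Taylor expansion of $U$ gives $h_n=\theta P(X_n)y_n-y_n^2/2+O(\varepsilon y_n^2)$. For small $\varepsilon$,
$$\theta P(X_n)y_n-y_n^2\le h_n\le\theta|y_n|-y_n^2/4.$$
The choice $y_n=\theta P(X_n)/2$, together with Lemma A.1(c), shows that $\rho_\theta^*\ge\rho_0+c\theta^2$.

Let $\theta=T^{-1/4}$ and $V=\sum_{n=1}^{N_T}\varepsilon y_n^2$. Fix a small constant $\kappa>0$, and suppose that the expected regret under the model $0$ is at most $\kappa^2\sqrt T$. For large $T$, this forces $\mathbb E_0V\le C\kappa^2\sqrt T$.

The relative entropy of the observations under the model $0$ with respect to the model $\theta$ is then at most $\theta^2(\mathbb E_0V+C)/2\le C\kappa^2$. By Markov's and Pinsker's inequalities, $\mathbb P_\theta(V>\kappa\sqrt T)\le C\kappa$. Moreover,
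$$\sum_{n=1}^{N_T}\varepsilon h_n\le\theta\sqrt{\varepsilon N_TV}-V/4\le\theta^2\varepsilon N_T.$$
Use the first bound on $\{V\le\kappa\sqrt T\}$. On the complement, use the second bound and Cauchy–Schwarz. This gives $\mathbb E_\theta\sum\varepsilon h_n\le C\sqrt{\kappa T}$.

The expected regret under the model $\theta$ is thus at least $(c-C\sqrt\kappa)\sqrt T-C$. Taking $\kappa$ small concludes. ∎

### F.2 Proof of Theorem 3.3(ii)

Let $\varrho=1+4\sigma\sqrt d$. For a unit vector $v$, put $q_v(x)=\chi_1(\langle v,x\rangle)\chi_2(|x|)$. Here $\chi_1$ and $\chi_2$ are smooth, take values in $[0,1]$, and have derivatives bounded by an absolute constant. The function $\chi_1$ equals $0$ below $1/4$ and $1$ above $1/2$. The function $\chi_2$ equals $1$ below $\varrho$ and $0$ above $\varrho+1$.

Under the constant action $v$, the state converges in law to a Gaussian with mean $v$ and covariance at most $\sigma^2I$. By Chebyshev's inequality, $q_v=1$ with probability at least $7/8$ under this law. Hence $\rho^*\ge7/8-1/4=5/8$.

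Run the algorithm with $q=0$, and draw $v$ uniformly on the sphere, independently of this run. By the spherical cap bound, a given point lies in the support of $q_v$ with probability at most
$$p=\exp\Big(-\frac d{32(\varrho+1)^2}\Big)\le\exp\Big(-\frac{\min(d,\sigma^{-2})}{1280}\Big).$$
Let $E$ be the event that some point evaluated or visited by time $T$ lies in this support. Then $\mathbb P(E)\le(Q+T/\varepsilon+1)p\le1/128$, provided the constant $c$ in the statement is small.

Outside $E$, the run with $q_v$ coincides with the run with $q=0$, and earns at most $0$. On $E$ it earns at most $\varepsilon N_T$. Its expected reward, averaged over $v$, is therefore at most
$$\|\varepsilon N_T\|_2\,\mathbb P(E)^{1/2}\le T/8.$$
Some $v$ then gives $\mathbb E\mathcal R_T\ge T/2$. ∎
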